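\documentclass[11pt,a4paper]{amsart}

\usepackage{amssymb}
\usepackage[english]{babel}
\usepackage{enumerate}
\usepackage{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}[lemma]{Remark}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{theorem}[lemma]{Theorem}

\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\ov}{\overline{\boldsymbol{v}}}
\newcommand{\tv}{\tilde{\boldsymbol{v}}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bp}{\boldsymbol{\phi}}

\title[Surface sensitivity $p$-Stokes]{Sharp loss of surface sensitivity for the $p$-Stokes equations on a slab}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Ice rheology and basal friction are commonly estimated from the tangential surface velocity, using derivatives of a regularized $p$-Stokes model. We study this measurement at the uniform flow of a periodic inclined slab, as the regularization $\delta$ of the viscosity is removed. For $p<3/2$ and $\delta=0$, its nonconstant part has derivative zero with respect to both coefficients, in two and three dimensions. For plane flow with constant rheology and $7/6<p<2$, we prove matching upper and lower bounds for the largest response to a mean-free friction perturbation of small $H^1$ norm $t$. The bounds are uniform for small $\delta\geq0$ and small or vanishing artificial diffusion. For Glen's exponent $p=4/3$, the response has order $t\delta^{1/3}|\log\delta|+(t|\log t|)^{3/2}$. It follows in this setting, for $7/6<p\leq3/2$ and $\delta=0$, that the coefficient-to-state operator is not twice differentiable and that Lipschitz stability from tangential data fails even for a single unknown parameter.

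\subsection*{Keywords}
Parameter identification, stability, coefficient-to-state operator, boundary layer, Glen's flow law

\section{Introduction}
The friction under a glacier and the rheology of its ice are inferred from velocities measured on the surface. Schmidt \cite{Schmidt} analyzed this problem for the $p$-Stokes equations with viscosity $B(|D\bv|^2+\delta^2)^{(p-2)/2}$ and an artificial diffusion $\mu_0$. For $\mu_0,\delta>0$, and $p<5/3$ in three dimensions, he obtained a Tikhonov minimizer, a G\^ateaux derivative of the coefficient-to-state operator, and a well-posed adjoint equation. Glen's flow law has $\delta=0$. One would therefore like to improve this theory by second derivatives and stability estimates that persist as $\delta\to0$.

We show that these improvements fail on a periodic inclined slab, in a range of exponents that includes Glen's, and we compute by how much. For $p<3/2$ and $\delta=0$, the nonconstant part of the tangential surface velocity has derivative zero at constant coefficients, see Theorem \ref{Blind}. Our main result, Theorems \ref{Upper} and \ref{Lower}, concerns plane flow with constant rheology, $7/6<p<2$, and small $\mu_0,\delta\geq0$. It gives the exact order of the largest tangential surface response to a small mean-free friction perturbation of $H^1$ size $t$. For $p=4/3$, this order is
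\begin{align*}
t\,\delta^{1/3}|\log\delta|+(t|\log t|)^{3/2}.
\end{align*}
Thus, the part of the response that is linear in $t$, which is the part an adjoint method sees, is produced by the regularization. For $p>3/2$, the order is $t$, so the threshold $3/2$ is sharp. The rate changes again at $p=4/3$ and $p=5/4$. The reason is that the viscosity of the uniform flow is infinite at the surface. The top layer acts as a plate, and its stretching, coupling, and bending stiffnesses become infinite at these three exponents.

The transfer of basal perturbations to the surface of a slab was computed for linear viscosity in \cite{Balise} and \cite{Gudmundsson}. The stiff surface layer of Glen's law is known from formal analyses, and we do not claim this idea. Johnson and McMeeking \cite{Johnson} resolved the layer by matched asymptotics in the shallow limit, where they found that it has little effect on the surface velocity. See also \cite{Hutter} and \cite{Johannesson} for perturbation theory with nonlinear rheology. Noble and Vila \cite{Noble} met the threshold $p=3/2$ as an integrability condition in a long-wave expansion, and they expected a strong dependence on the regularization for ice. Martin and Monnier \cite{Martin} studied numerically which friction coefficients can be recovered on a slab from a constant initial guess. We are not aware of earlier rigorous two-sided bounds for the nonlinear response, or of the rates obtained here. Our proofs use quasi-norm estimates as in \cite{Barrett}, the rescaling from plate theory \cite{Ciarlet}, and the monotonicity method \cite{Minty}.

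Section \ref{SecEq} introduces the slab. Section \ref{SecBlind} shows that the derivative vanishes. Section \ref{SecLin} analyzes a linearized equation, and Section \ref{SecSharp} derives from it the sharp rates and their consequences. We close with the questions that remain open.

\section{The $p$-Stokes equations on a slab}\label{SecEq}
Let $N\in\{2,3\}$ and $1<s\leq p<2$. We mostly work with Glen's exponent
\begin{align*}
n:=\frac1{p-1},\qquad\text{so that}\qquad np=p'=n+1,\qquad n(2-p)=n-1.
\end{align*}
Let $\mathbb{T}:=\mathbb{R}/4\mathbb{Z}$ and $\Omega:=\mathbb{T}^{N-1}\times(0,1)$. We write points as $(x,y)$, where $y$ is the depth. The surface is $\Gamma_a=\{y=0\}$ and the bed is $\Gamma_b=\{y=1\}$. Periodicity takes the place of the lateral Dirichlet boundary in \cite{Schmidt}. We write $\bv=(\bv_\parallel,v_N)$, $D\bv$ for the symmetric gradient, and $[\,\cdot\,]$ for the mean with respect to $x$. We set
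\begin{align*}
V_r&:=\{\bv\in W^{1,r}(\Omega)^N;\ \mathrm{div}\,\bv=0,\ v_N|_{\Gamma_b}=0\},\\
W&:=\{(B,\tau)\in H^1(\Omega)\times H^1(\Gamma_b);\ 1/2\leq B,\tau\leq2\},\\
S(P,\delta)&:=(|P|^2+\delta^2)^{(p-2)/2}P,\qquad S_\Gamma(\bv):=(|\bv|^2+\delta^2)^{(s-2)/2}\bv.
\end{align*}
Let $\mu_0,\delta\in[0,1]$. We put $V:=V_2$ for $\mu_0>0$ and $V:=V_p$ for $\mu_0=0$. The state $\bv=\mathcal{S}(B,\tau)\in V$ is defined by
\begin{align}\label{State}
\langle A\bv,\bp\rangle:=(BS(D\bv,\delta),D\bp)+(\tau S_\Gamma(\bv),\bp)_{\Gamma_b}+\mu_0(\nabla\bv,\nabla\bp)=(\be_1,\bp)
\end{align}
for all $\bp\in V$. Here $\be_1$ is the downslope component of gravity. The normal component does not appear because $(\be_N,\bp)=0$ on $V_p$.

Periodic rigid motions are constant. Hence, Korn's inequality takes the form
\begin{align}\label{Korn}
\inf_{\boldsymbol{c}\in\mathbb{R}^N}\|\bw-\boldsymbol{c}\|_{W^{1,p}}\leq C(Z)\|D\bw\|_{L^p}\quad\text{on }\mathbb{T}^{N-1}\times(0,Z).
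\end{align}
The friction term controls the constants. So (\ref{State}) is the Euler--Lagrange equation of a coercive and strictly convex functional, and it has exactly one solution. We measure surface velocities in $L^q(\Gamma_a)$, where
\begin{align*}
q:=\frac{(N-1)p}{N-p}
\end{align*}
is the trace exponent of $W^{1,p}$. For $N=2$ and $p\geq4/3$, we have $q\geq2$.

Unless stated otherwise, the constants $c,C>0$ depend only on $N,p,s$. We write $a\asymp b$ for $cb\leq a\leq Cb$.

\begin{lemma}\label{Pointwise}
Let $P,Q\in\mathbb{R}^{N\times N}$, $\delta\geq0$, and $\Delta:=S(P+Q,\delta)-S(P,\delta)$.
\begin{enumerate}[(a)]
\item If $b:=\delta+|P|+|Q|>0$, then
\begin{align*}
b^{p-2}|Q|^2+b^{2-p}|\Delta|^2+|\Delta|^{p'}\leq C\,\Delta:Q.
\end{align*}
\item If $\epsilon\geq0$, $X:=(P,\delta+\epsilon)\neq0$, and $\xi:=(|Q|+\epsilon)/|X|$, then
\begin{align*}
|\Delta-\partial_PS(P,\delta+\epsilon)Q|\leq C|X|^{p-1}\min\{\xi^2,\xi\}.
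\end{align*}
\item If $\epsilon,M,a>0$, $r\geq0$, and $0\leq\xi\leq Ma^{p-1}$, then
\begin{align*}
\xi r\leq\epsilon(a+r)^{p-2}r^2+C(\epsilon,M)a^{2-p}\xi^2.
\end{align*}
\end{enumerate}
The same statements hold for $S_\Gamma$ with $s$ in place of $p$.
\end{lemma}
\begin{proof}
The bounds $\Delta:Q\geq cb^{p-2}|Q|^2$ and $|\Delta|\leq Cb^{p-2}|Q|$ are standard, see \cite[Lemma 6.3]{Diening} and \cite[Lemma 2.2]{Schmidt}. They give (a) because $|\Delta|^{p'-2}\leq Cb^{2-p}$.

The function $S$ is homogeneous of degree $p-1$ in $(P,\delta)$ and smooth away from the origin. Its first-order Taylor remainder at $X$ with increment $H$ is at most $C|X|^{p-3}|H|^2$ for $|H|\leq|X|/2$, and at most $C|X|^{p-2}|H|$ otherwise. Subtracting the expansions for $H=(Q,-\epsilon)$ and $H=(0,-\epsilon)$ gives (b).

For (c), we scale to $a=1$. For $r\geq r_0(\epsilon,M)$, we have $Mr\leq\epsilon(1+r)^{p-2}r^2$. For $r\leq r_0$, we use Young's inequality.
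\end{proof}

\begin{lemma}\label{Uniform}
The uniform flow $\ov:=\mathcal{S}(1,1)$ has the form $U(y)\be_1$, where $-U'$ is nonnegative and increasing. It satisfies
\begin{align*}
cy^n\leq|D\ov|\leq C(y^n+\delta),\quad|S(D\ov,\delta)|\leq\sqrt2\,y,\quad1\leq U(1)\leq C,\quad S_\Gamma(\ov)|_{\Gamma_b}=\be_1.
\end{align*}
\end{lemma}
\begin{proof}
We define $G=-U'$ and $U(1)$ by the strictly monotone equations
\begin{align*}
\tfrac12(G^2/2+\delta^2)^{(p-2)/2}G+\mu_0G=y,\qquad(U(1)^2+\delta^2)^{(s-2)/2}U(1)=1.
\end{align*}
Integration by parts in $y$ verifies (\ref{State}). If $G\geq\delta$, the first equation gives $G^{p-1}\leq Cy$. Hence, $G\leq C(y^n+\delta)\leq C$ in all cases. It follows that $y\leq CG^{p-1}+G\leq CG^{p-1}$. The other claims can be read off from the two equations.
\end{proof}

\section{Vanishing derivative of the surface velocity}\label{SecBlind}
For a layer thickness $\ell\in(0,1]$, we set
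\begin{align*}
\rho:=y+\ell,\qquad\mathcal{E}(\br):=\int_\Omega(\rho^n+|D\br|)^{p-2}|D\br|^2+\int_{\Gamma_b}(1+|\br|)^{s-2}|\br|^2+\mu_0\int_\Omega|\nabla\br|^2.
\end{align*}
The next lemma turns the residual of an approximate solution into an error bound on the surface.

\begin{lemma}\label{Comparison}
Let $\bv=\mathcal{S}(B,\tau)$ with $(B,\tau)\in W$. Let $\tv\in V$ satisfy
\begin{align*}
\langle A\tv,\bp\rangle=(\be_1,\bp)+(R,D\bp)+(\boldsymbol{R}_b,\bp)_{\Gamma_b}\quad\text{for all }\bp\in V.
\end{align*}
Assume that $\delta+|D\tv|\leq M\rho^n$ and $|R|\leq M\rho$ in $\Omega$, that $|\tv|+|\boldsymbol{R}_b|\leq M$ on $\Gamma_b$, and that
\begin{align*}
\int_\Omega\rho^{n-1}|R|^2+\int_{\Gamma_b}|\boldsymbol{R}_b|^2\leq\varepsilon^2\ell^{n+2}\quad\text{with }0\leq\varepsilon\leq M.
\end{align*}
Then $\br:=\bv-\tv$ satisfies, with constants that also depend on $M$,
\begin{gather}
c\,\mathcal{E}(\br)\leq\langle A\bv-A\tv,\br\rangle\leq C\varepsilon^2\ell^{n+2},\label{Energy}\\
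\|\br_\parallel-[\br_\parallel]\|_{L^q(\Gamma_a)}+\ell\|r_N\|_{L^q(\Gamma_a)}\leq C\varepsilon\ell^n.\label{Trace}
\end{gather}
\end{lemma}
\begin{proof}
The first inequality in (\ref{Energy}) follows from Lemma \ref{Pointwise}(a). The middle term equals $-(R,D\br)-(\boldsymbol{R}_b,\br)_{\Gamma_b}$. By Lemma \ref{Pointwise}(c), with $a=\rho^n$ in $\Omega$ and $a=1$ on $\Gamma_b$, it is at most $\epsilon\mathcal{E}(\br)+C(\epsilon)\varepsilon^2\ell^{n+2}$. Absorbing the first summand proves (\ref{Energy}).

For $0<Y<1/\ell$, we define
\begin{align}\label{Rescale}
E(x,Y):=\ell^{-n}(D\br)(x,\ell Y),\qquad\hat{\br}(x,Y):=\ell^{-n}(\br_\parallel,\ell r_N)(x,\ell Y).
\end{align}
The tangential, mixed, and normal entries of $D\hat{\br}$ are those of $E$ multiplied by $1$, $\ell$, and $\ell^2$, respectively. Let $E'$ equal $E$ where $|E|\leq(1+Y)^n$ and zero elsewhere, and let $E'':=E-E'$. Then (\ref{Energy}) gives
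\begin{align}\label{Split}
\int(1+Y)^{1-n}|E'|^2+\int|E''|^p\leq C\varepsilon^2.
\end{align}
Thus, $\|D\hat{\br}\|_{L^p(Y<1)}\leq C(\varepsilon+\varepsilon^{2/p})\leq C\varepsilon$. We apply (\ref{Korn}) with $Z=1$ and the trace theorem. Since $[r_N]=0$ on $\Gamma_a$ by incompressibility, (\ref{Trace}) follows.
\end{proof}

\begin{theorem}\label{Blind}
Let $N\in\{2,3\}$, $p<3/2$, and $\mu_0,\delta\in[0,1]$. Let $(B,\tau)\in W$ with $t:=\|B-1\|_{L^2(\Omega)}+\|\tau-1\|_{L^2(\Gamma_b)}\leq1$. Then $\bv=\mathcal{S}(B,\tau)$ satisfies
\begin{align*}
\|\bv_\parallel-[\bv_\parallel]\|_{L^q(\Gamma_a)}\leq Ct\left(\delta^{(3-2p)/2}+t^{(3-2p)/(2p-1)}\right).
\end{align*}
For $p<5/4$, we also have $\|v_N\|_{L^q(\Gamma_a)}\leq Ct\left(\delta^{(5-4p)/2}+t^{(5-4p)/(2p-1)}\right)$.
\end{theorem}
\begin{proof}
Let $t>0$. We take $\tv=\ov$, $R=(B-1)S(D\ov,\delta)$, $\boldsymbol{R}_b=(\tau-1)\be_1$, and
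\begin{align*}
\ell=\max\{\delta^{1/n},t^{2/(n+2)}\}.
\end{align*}
By Lemma \ref{Uniform}, the assumptions of Lemma \ref{Comparison} hold with $M=C$ and $\varepsilon=Ct\ell^{-(n+2)/2}$. Hence, the two norms are at most $Ct\ell^{(n-2)/2}$ and $Ct\ell^{(n-4)/2}$.
\end{proof}

For tangential data $\bv_s\in L^2(\Gamma_a)^{N-1}$ on the whole surface, the cost function of \cite{Schmidt} is
\begin{align*}
f(B,\tau)=\frac12\|\bv_\parallel-\bv_s\|_{L^2(\Gamma_a)}^2+\frac{\epsilon_1}2\|\nabla B\|_{L^2(\Omega)}^2+\frac{\epsilon_2}2\|\nabla\tau\|_{L^2(\Gamma_b)}^2.
\end{align*}

\begin{corollary}\label{Stationary}
Let $p<3/2$, $\mu_0\in(0,1]$, and $\delta=0$. For all data with $[\bv_s]=\ov_\parallel|_{\Gamma_a}$ and all $\epsilon_1,\epsilon_2\geq0$, the pair $(1,1)$ is a stationary point of $f$. More precisely, $f(B,\tau)-f(1,1)=o(\|(B-1,\tau-1)\|_{H^1\times H^1})$ in $W$.
\end{corollary}
\begin{proof}
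We use the notation of the last proof. Estimate (\ref{Energy}) gives $\mu_0\|\nabla\br\|_{L^2}^2\leq Ct^2$ and $\|\br\|_{L^s(\Gamma_b)}\leq Ct$. Thus, $\br=O(t)$ in $H^1(\Omega)$ and in $L^4(\Gamma_a)$. Interpolation with Theorem \ref{Blind} yields $\br_\parallel-[\br_\parallel]=o(t)$ in $L^2(\Gamma_a)$. Since $\ov_\parallel-\bv_s$ has mean zero, the term $(\ov_\parallel-\bv_s,\br_\parallel)_{\Gamma_a}$ is $o(t)$. All other terms in $f(B,\tau)-f(1,1)$ are of second order.
\end{proof}

\section{Linearized equation}\label{SecLin}
From now on, let $N=2$, $B=1$, and $7/6<p<2$, that is, $1<n<6$. With $L:=\log(e/\ell)$, we define the functions $\theta$, $\Phi$ and an auxiliary exponent $\alpha$ by the following table. We extend $\theta$ continuously to $\ell=0$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|c|c|c}
$p$&$n$&$\theta(\ell)$&$\Phi(t)$&$\alpha$\\\hline
$(3/2,2)$&$(1,2)$&$1$&$t$&$n$\\
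$3/2$&$2$&$1/L$&$t/|\log t|$&$3/2$\\
$(4/3,3/2)$&$(2,3)$&$\ell^{n-2}$&$t^{n/2}$&$2$\\
$4/3$&$3$&$\ell L$&$(t|\log t|)^{3/2}$&$2$\\
$(5/4,4/3)$&$(3,4)$&$\ell$&$t^{n/(n-1)}$&$2$\\
$5/4$&$4$&$\ell/L$&$(t/|\log t|)^{4/3}$&$2$\\
$(7/6,5/4)$&$(4,6)$&$\ell^{n-3}$&$t^{n/3}$&$3$
\end{tabular}
\end{center}
The cases come from the moments $m_j:=\int_0^1\rho^{j+1-n}\,dy$ of the viscosity. These are comparable to $1$, $L$, and $\ell^{j+2-n}$ for $n<j+2$, $n=j+2$, and $n>j+2$, respectively. Therefore,
\begin{align}\label{Theta}
\theta=\theta(\ell)\asymp\frac{m_1}{m_0m_2}.
\end{align}
We have $m_j\geq c$ and $\ell m_j\leq m_{j+1}\leq2m_j$ for $0\leq j\leq4$. Moreover, $m_4\leq C$ because $n<6$. H\"older's inequality then gives
\begin{align}\label{Moments}
m_1^2\leq m_0m_2,\qquad m_2^{3/2}\leq Cm_1,\qquad m_1m_2^{1/2}\leq Cm_0.
\end{align}

Let $\ell\in(0,1]$ with $\ell^n\geq\delta$. We linearize at $\ov$, but replace $\delta$ by $\ell^n$ in the viscosity:
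\begin{align*}
\mathbb{A}(y):=\partial_PS(D\ov(y),\ell^n),\qquad K:=S_\Gamma'(U(1))\asymp1.
\end{align*}
Here and below, we identify tangential vectors on $\Gamma_b$ with scalars. The map $\mathbb{A}$ multiplies the diagonal entries of a symmetric matrix by $\eta_*:=(|D\ov|^2+\ell^{2n})^{(p-2)/2}$. It multiplies the other entries by $\beta\eta_*$ with $\beta(y)\in[p-1,1]$. Lemma \ref{Uniform} implies
\begin{align*}
\eta:=2\eta_*+4\mu_0\asymp\rho^{1-n},\qquad a:=\beta\eta_*/2+\mu_0\asymp\rho^{1-n}.
\end{align*}
For a friction perturbation $h$, the linearized equation is
\begin{align}\label{Linear}
(\mathbb{A}D\bz,D\bp)+\mu_0(\nabla\bz,\nabla\bp)+(Kz_1+h,\phi_1)_{\Gamma_b}=0\quad\text{for all }\bp\in V.
\end{align}
We analyze it in three steps:
\begin{itemize}
\item Each Fourier mode solves an ordinary differential equation, see Lemma \ref{ODE}.
\item The modes satisfy upper bounds uniformly in the wavenumber, see Lemma \ref{LinUpper}.
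\item The bound on the surface is attained by the first mode, see Lemma \ref{LinLower}.
\end{itemize}

\begin{lemma}\label{ODE}
Let $h=\cos kx$ with $k\in\{\pi/2,\pi,3\pi/2,\dots\}$. Then (\ref{Linear}) has a Lipschitz solution $\bz^k=(u(y)\cos kx,\omega(y)\sin kx)\in V_2$. Set $g:=u'+k\omega$, $\zeta:=ag$, $u_0:=u(0)$, and $\omega_0:=\omega(0)$. There is a real function $\nu$ with
\begin{gather}
(u+i\omega)'=ik(u+i\omega)+g,\qquad(\zeta+i\nu)'=ik(\zeta+i\nu)+k^2\eta u,\label{System}\\
(\zeta+i\nu)(0)=\mu_0k(\omega_0+iu_0),\qquad\omega(1)=0,\qquad\zeta(1)+Ku(1)=-1.\label{BC}
\end{gather}
\end{lemma}
\begin{proof}
A field of this form lies in $V_2$ if $u\in H^1(0,1)$, $\omega'=ku$, and $\omega(1)=0$. Its strain is given by $D_{11}=-D_{22}=-ku\sin kx$ and $D_{12}=\frac12g\cos kx$. The Lax--Milgram theorem solves (\ref{Linear}) in the space of these fields. We mark the test field by a tilde and use
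\begin{align*}
2k^2u\tilde u+u'\tilde u'+k^2\omega\tilde\omega=4k^2u\tilde u+g\tilde g-k(u\tilde\omega+\omega\tilde u)'
\end{align*}
for the diffusion term. The equation becomes
\begin{align*}
\int_0^1(k^2\eta u\tilde u+\zeta\tilde g)\,dy+\mu_0k(u_0\tilde\omega_0+\omega_0\tilde u_0)+(Ku(1)+1)\tilde u(1)=0.
\end{align*}
Let $\nu(y):=\mu_0ku_0+k\int_0^y\zeta$. Then $\int_0^1k\zeta\tilde\omega=-\mu_0ku_0\tilde\omega_0-\int_0^1k\nu\tilde u$. This eliminates $\tilde\omega$. As $\tilde u$ is arbitrary, we obtain $\zeta'=k^2\eta u-k\nu$ and the boundary conditions for $\zeta$. This is (\ref{System}) and (\ref{BC}). In particular, $u$ and $\omega$ are Lipschitz, and the equation extends to $\tilde u\in W^{1,p}(0,1)$. The other Fourier components of a test function do not contribute, by orthogonality.
\end{proof}

We define $(\mathcal{C}w)(y):=\int_0^y\cos(k(y-y'))w(y')\,dy'$ and $u^0(y):=u_0\cos ky-\omega_0\sin ky$. Variation of constants gives
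\begin{align}\label{Duhamel}
u=u^0+\mathcal{C}g,\qquad\zeta=\mu_0k(\omega_0\cos ky-u_0\sin ky)+k^2\mathcal{C}(\eta u).
\end{align}

\begin{lemma}\label{LinUpper}
There is $\mu_*=\mu_*(p,s)>0$ such that, for $\mu_0\leq\mu_*$ and all $k$,
\begin{gather*}
|u_0|\leq C\theta,\qquad|\omega_0|\leq C/m_2,\qquad|\zeta|\leq C\min\{m_1/m_2,1/\rho\},\qquad|\bz^k|\leq C,\\
|D\bz^k|\leq C\left(\theta+\rho/m_2+\rho^{n-1}\min\{m_1/m_2,1/\rho\}\right).
\end{gather*}
Moreover,
\begin{align}\label{Resultant}
\left|\int_0^{1/2}\eta u^0\cos ky\,dy\right|\leq Cm_2^{1/2}.
\end{align}
\end{lemma}
\begin{proof}
\emph{Step 1: Decay away from the bed.} The function $F:=\zeta u+\nu\omega$ satisfies $F'=k^2\eta u^2+ag^2$. Let $I\subseteq[0,1]$ be an interval of length $1/(4k)$. If $X'=ikX+w$ on $I$, then
\begin{align*}
\sup_I|X|^2\leq Ck\int_I|\mathrm{Re}\,X|^2+\frac Ck\int_I|w|^2.
\end{align*}
This follows from variation of constants and the linear independence of sine and cosine on $(0,1/4)$. Applying it to (\ref{System}) gives
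\begin{align}\label{Local}
k\sup_I|u+i\omega|^2\leq C\int_IF',\qquad\frac1k\sup_I|\zeta+i\nu|^2\leq C\int_IF',
\end{align}
where we require $I\subseteq[1/4,1]$ in the second inequality.

For small $\mu_*$, the first inequality yields $|F(0)|=2\mu_0k|u_0\omega_0|\leq\frac12\int_0^{1/4}F'$. Hence, $\int_0^yF'\leq2F(y)$ for $y\geq1/4$. By (\ref{BC}) and (\ref{Local}), we have $F(1)\leq|u(1)|\leq C(F(1)/k)^{1/2}$, so $F(1)\leq C/k$. Therefore, $k|u|+k|\omega|\leq C$ on $[0,1]$ and $|\zeta|\leq C$ on $[1/4,1]$. This proves the bound for $\bz^k$, and the bounds for $\zeta$ and $D\bz^k$ on $[1/2,1]$.

For $1/4\leq y\leq1-1/(4k)$, (\ref{Local}) also gives $F(y)\leq C(F(y+1/(4k))-F(y))$. By iteration, $F(1/2)\leq Ce^{-ck}$. We write $\varepsilon_k$ for any bound of the form $Ce^{-ck}$. Such a bound absorbs powers of $k$. We have shown
\begin{align}\label{Decay}
\int_0^{1/2}\rho^{1-n}g^2\,dy+|(\zeta+i\nu)(0)|+|(\zeta+i\nu)(1/2)|\leq\varepsilon_k.
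\end{align}

\emph{Step 2: Surface values.} Let $M_j(y):=\int_y^1\rho^{j+1-n}$ for $j\in\{0,1\}$. Integration by parts and the Cauchy--Schwarz inequality give Hardy's inequality
\begin{align*}
\int_0^1\rho^{n-1}M_j^2\leq\frac4{n^2}\int_0^1\rho^{n+1}|M_j'|^2=\frac4{n^2}m_{2j+2}.
\end{align*}
With Fubini's theorem and (\ref{Decay}), we get
\begin{align}\label{Hardy}
\int_0^{1/2}\rho^j\eta|\mathcal{C}g|\leq C\int_0^{1/2}|g|M_j\leq\varepsilon_km_{2j+2}^{1/2}.
\end{align}
The second equation in (\ref{System}) and (\ref{Decay}) imply $|\int_0^{1/2}\eta ue^{-iky}\,dy|\leq\varepsilon_k$. Let $G_j:=\int_0^{1/2}\eta\sin^j(ky)\cos^{2-j}(ky)\,dy$ for $j\in\{0,1,2\}$. We insert $u=u^0+\mathcal{C}g$ and use (\ref{Hardy}) and $|\sin ky|\leq k\rho$. This gives
\begin{align*}
|G_0u_0-G_1\omega_0|\leq\varepsilon_km_2^{1/2},\qquad|G_1u_0-G_2\omega_0|\leq\varepsilon_k.
\end{align*}
The first inequality proves (\ref{Resultant}). We have $|G_j|\leq Ck^jm_j$ and
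\begin{align*}
G_0G_2-G_1^2&=\frac12\int_0^{1/2}\!\!\int_0^{1/2}\eta(y)\eta(y')\sin^2(k(y-y'))\,dy\,dy'\\
&\geq\frac c{k^2}\int_0^1\!\!\int_0^1\rho(y)^{1-n}\rho(y')^{1-n}(y-y')^2\,dy\,dy'\geq\frac c{k^2}m_0m_2.
\end{align*}
For the first inequality, we restrict to $(0,1/(2k))^2$, rescale, and use that $\rho^{1-n}$ decreases. For the second, we restrict to $y<1/4$, $y'>1/2$ if $n<4$, and to $y<\ell/4$, $y'>\ell/2$ if $n\geq4$. Cramer's rule, (\ref{Theta}), and (\ref{Moments}) now yield
\begin{align*}
|u_0|\leq\varepsilon_k\frac{m_2^{3/2}+m_1}{m_0m_2}\leq\varepsilon_k\theta,\qquad|\omega_0|\leq\varepsilon_k\frac{m_1m_2^{1/2}+m_0}{m_0m_2}\leq\frac{\varepsilon_k}{m_2}.
\end{align*}

\emph{Step 3: Bounds on $[0,1/2]$.} We have $|u^0|\leq\varepsilon_k(\theta+\rho/m_2)$. Together with (\ref{Hardy}) and (\ref{Moments}), this implies
\begin{align*}
\int_0^{1/2}\eta|u|\leq\varepsilon_k\frac{m_1}{m_2},\qquad\int_0^{1/2}\rho\eta|u|\leq\varepsilon_k.
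\end{align*}
Integrating (\ref{System}) backwards from $1/2$, we obtain
\begin{align*}
|\zeta(y)|\leq\varepsilon_k+k^2\int_y^{1/2}\eta|u|\leq\varepsilon_k\min\{m_1/m_2,1/\rho(y)\}.
\end{align*}
The bound for $D\bz^k$ follows from $g=\zeta/a$ and $|u|\leq|u^0|+\int_0^y|g|$.
\end{proof}

\begin{lemma}\label{LinLower}
Let $k=\pi/2$. After decreasing $\mu_*$, we have $|u_0|\geq c\theta$ for $\mu_0\leq\mu_*$.
\end{lemma}
\begin{proof}
For this $k$, the kernel of $\mathcal{C}$ is nonnegative. By (\ref{Duhamel}), we have $\zeta=\zeta^0+\mathcal{V}\zeta$ with
\begin{gather*}
\mathcal{V}\zeta:=k^2\mathcal{C}(\eta\,\mathcal{C}(\zeta/a)),\qquad\zeta^0:=u_0F_0-\omega_0F_1,\\
F_0:=k^2\mathcal{C}(\eta\cos ky)-\mu_0k\sin ky,\qquad F_1:=k^2\mathcal{C}(\eta\sin ky)-\mu_0k\cos ky.
\end{gather*}
Let $\sigma:=\min\{n-1,1\}/2$. The Volterra operator $\mathcal{V}$ has a nonnegative kernel, which is at most $C\rho(y')^{n-1}M_0(y')\leq C\rho(y')^\sigma$. By the Neumann series, the kernel of $(I-\mathcal{V})^{-1}-I$ also lies between $0$ and $C\rho(y')^\sigma$.

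By (\ref{System}), the condition $\omega(1)=0$ reads $u_0+\int_0^1\zeta a^{-1}\cos ky\,dy=0$. Inserting $\zeta=(I-\mathcal{V})^{-1}\zeta^0$, we obtain a function $\Lambda$ with
\begin{align}\label{Bed}
u_0+\int_0^1\Lambda\zeta^0\,dy=0,\qquad a^{-1}\cos ky\leq\Lambda\leq C\rho^\sigma.
\end{align}
The first summand of $F_j$ lies between $0$ and $Cm_j$, and it is at least $cm_j$ on $(1/4,1/2)$. As $m_j\geq c$, we conclude $\int_0^1\Lambda F_j\asymp m_j$ for small $\mu_*$. Thus, (\ref{Bed}) gives
\begin{align}\label{Ratio}
|u_0|\asymp|\omega_0|\,m_1/m_0.
\end{align}

It remains to prove $m_2|\omega_0|\geq c$. From (\ref{Ratio}) and (\ref{Moments}), we get $|u_0|\leq C|\omega_0|$ and $\int_0^1\rho\eta|u^0|\leq Cm_2|\omega_0|$. Let $X:=k^2\int_0^1\eta u^0\cos ky\,dy$. The addition formula for the cosine yields
\begin{align*}
|\zeta^0(y)-X\cos ky|\leq C\int_y^1\eta|u^0|+C\int_0^y\rho\eta|u^0|+C|\omega_0|\leq C\frac{m_2|\omega_0|}{\rho(y)}.
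\end{align*}
We insert this into (\ref{Bed}). Since $\int_0^1\Lambda\cos ky\geq c$ and $\int_0^1\rho^{\sigma-1}\leq C$, we find $|X|\leq Cm_2|\omega_0|$. Hence, $|\zeta^0|\leq Cm_2|\omega_0|/\rho$. The kernel bound gives the same estimate for $\zeta$. Then (\ref{Duhamel}) gives $|u(1)|\leq Cm_2|\omega_0|$, because $\int_0^1\rho^{n-2}\leq C$. The last condition in (\ref{BC}) now implies $1\leq Cm_2|\omega_0|$.
\end{proof}

\section{Sharp rates for the surface velocity}\label{SecSharp}
Throughout this section, we assume
\begin{align}\label{Setting}
\begin{gathered}
N=2,\qquad7/6<p<2,\qquad0\leq\mu_0\leq\mu_*,\qquad0\leq\delta\leq t_*,\qquad0<t\leq t_*,\\
\bv=\mathcal{S}(1,\tau),\qquad\tau=1+th,\qquad[h]=0,\qquad\|h\|_{H^1(\Gamma_b)}\leq3.
\end{gathered}
\end{align}
Here $t_*=t_*(p,s)\in(0,1/2)$ is sufficiently small. The bound $3$ is chosen to admit $h=\cos(\pi x/2)$.

The strain caused by the perturbation regularizes the viscosity near the surface in the same way as $\delta$. Accordingly, we choose $\ell\in(0,1]$ such that
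\begin{align}\label{Thickness}
\ell^n=\delta+t\theta(\ell),\qquad\text{and set}\qquad\Psi:=t\theta(\ell),\qquad\lambda:=\Psi/\ell^n\in(0,1].
\end{align}
The functions $\theta(\ell)$ and $\ell^{n-1}/\theta(\ell)$ are nondecreasing, and $\theta(1)=1$. Hence, there is exactly one such $\ell$. Let $\ell_0$ be its value for $\delta=0$, and let $\ell_1:=\max\{\delta^{1/n},\ell_0\}$. Then $\ell\geq\ell_1$. One of the summands $\delta$ and $t\theta(\ell)$ is at least $\ell^n/2$, which gives $\ell\leq2\ell_1$. The table shows $t\theta(\ell_0)=\ell_0^n\asymp\Phi(t)$. Consequently,
\begin{align}\label{Psi}
\Psi\asymp t\,\theta(\delta^{p-1})+\Phi(t).
\end{align}
From the table and $t=\lambda\ell^n/\theta$, we also read off
\begin{align}\label{Alpha}
t\leq C\lambda\ell^\alpha,\qquad1<\alpha\leq n\leq2\alpha,\qquad4\alpha>n+2.
\end{align}

\begin{lemma}\label{Approx}
Equation (\ref{Linear}) with $th$ in place of $h$ has a solution $\bz\in V_2$ with
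\begin{align}\label{zBound}
|\bz|\leq Ct,\qquad\|z_1\|_{L^\infty(\Gamma_a)}\leq C\Psi,\qquad|D\bz|+\Psi\leq C\lambda\rho^n(\ell/\rho)^\alpha.
\end{align}
The field $\tv:=\ov+\bz$ satisfies the assumptions of Lemma \ref{Comparison} with $M=C$ and $\varepsilon=C\lambda^2$. Its residuals satisfy
\begin{align}\label{Residual}
|R|\leq C\lambda^2\rho(\ell/\rho)^{2\alpha},\qquad|R_b|\leq Ct^2.
\end{align}
\end{lemma}
\begin{proof}
The absolute values of the Fourier coefficients of $h$ have a bounded sum. We define $\bz$ as the corresponding sum of translates of the fields $t\bz^k$. By Lemma \ref{LinUpper} and Korn's inequality, the sum converges in $V_2$, the first two bounds hold, and
\begin{align*}
\rho^{-n}(|D\bz|+\Psi)\leq C\left(\lambda(\ell/\rho)^n+t\rho^{1-n}/m_2+t\rho^{-1}\min\{m_1/m_2,1/\rho\}\right).
\end{align*}
We bound each summand by $C\lambda(\ell/\rho)^\alpha$. For the first, we use $\alpha\leq n$. The third is at most $Ct\rho^{-j}$, with $j=1$ for $n\leq2$ and $j=2$ for $n>2$. Since $j\leq\alpha$, (\ref{Alpha}) gives the claim. For $n<3$, the second summand is also at most $Ct\rho^{-j}$. For $n\geq3$, we use $\alpha\leq n-1$ and
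\begin{align}\label{Bending}
t/m_2\asymp\lambda\ell^{n-1}\,\frac{\ell m_0}{m_1}\leq\lambda\ell^{n-1}.
\end{align}
This proves (\ref{zBound}).

The equations for $\ov$ and $\bz$ show that the residuals of $\tv$ are
\begin{align*}
R&=S(D\ov+D\bz,\delta)-S(D\ov,\delta)-\mathbb{A}D\bz,\\
R_b&=(1+th)S_\Gamma(U(1)+z_1)-1-Kz_1-th.
\end{align*}
We apply Lemma \ref{Pointwise}(b) with $\epsilon=\Psi$ and $|X|\asymp\rho^n$ in $\Omega$, and with $\epsilon=0$ and $|X|\asymp1$ on $\Gamma_b$. This gives (\ref{Residual}). Finally, $4\alpha>n+2$ implies
\begin{align*}
\int_\Omega\rho^{n-1}|R|^2+\int_{\Gamma_b}|R_b|^2\leq C\lambda^4\ell^{4\alpha}\left(\int_0^1\rho^{n+1-4\alpha}\,dy+1\right)\leq C\lambda^4\ell^{n+2}.
\end{align*}
\end{proof}

We set $\br:=\bv-\ov-\bz$ for the rest of the section. Lemma \ref{Comparison} yields
\begin{align}\label{Error}
c\,\mathcal{E}(\br)\leq\langle A\bv-A\tv,\br\rangle\leq C\lambda^4\ell^{n+2},\qquad\|r_1-[r_1]\|_{L^q(\Gamma_a)}\leq C\lambda\Psi.
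\end{align}

\begin{theorem}\label{Upper}
Under the assumptions (\ref{Setting}), we have
\begin{align*}
\|v_1-\overline{v}_1\|_{L^q(\Gamma_a)}\leq C\left(t\,\theta(\delta^{p-1})+\Phi(t)\right).
\end{align*}
\end{theorem}
\begin{proof}
Let $\bw:=\bv-\ov=\bz+\br$. By (\ref{Psi}), (\ref{zBound}), and (\ref{Error}), it suffices to prove $|[w_1]|\leq C\Psi$ on $\Gamma_a$. Testing the equations for $\bv$ and $\ov$ with arbitrary smooth fields $\chi(y)\be_1$ gives
\begin{align*}
[\tau S_\Gamma(v_1)]=1\ \text{ on }\Gamma_b,\qquad[S(D\bv,\delta)_{12}-S(D\ov,\delta)_{12}]+\mu_0[w_1]'=0\ \text{ on }(0,1).
\end{align*}
We expand both identities by Lemma \ref{Pointwise}(b), as in the last proof. With $[h]=0$, the first identity yields on $\Gamma_b$
\begin{align*}
|[w_1]|\leq C\big[t|w_1|+\min\{w_1^2,|w_1|\}\big]\leq C(t^2+\mathcal{E}(\br))\leq C\Psi.
\end{align*}
The last step uses (\ref{Alpha}) and (\ref{Error}). The linear part of the second identity is $a[w_1]'$. With $X:=|D\br|/\rho^n$, we therefore get
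\begin{align*}
|[w_1]'|\leq C\rho^n\big[\lambda^2(\ell/\rho)^{2\alpha}+\min\{X^2,X\}\big].
\end{align*}
The first integrand of $\mathcal{E}(\br)$ equals $\rho^{n+1}(1+X)^{p-2}X^2$. Since $2\alpha\geq n$ and $\rho\geq\ell$, we conclude $\int_0^1|[w_1]'|\,dy\leq C(\lambda^2\ell^n+\mathcal{E}(\br)/\ell)\leq C\Psi$.
\end{proof}

For $\delta=0$, we have $\lambda=1$, and the error bound in (\ref{Error}) is as large as the linear response. The lower bound therefore needs the nonlinear equation in the surface layer.

\begin{theorem}\label{Lower}
Assume (\ref{Setting}) with $h=\cos(\pi x/2)$ and $t_*$ sufficiently small. Then
\begin{align*}
2\|v_1-\overline{v}_1\|_{L^1(\Gamma_a)}\geq\|v_1-[v_1]\|_{L^1(\Gamma_a)}\geq c\left(t\,\theta(\delta^{p-1})+\Phi(t)\right).
\end{align*}
\end{theorem}
\begin{proof}
The first inequality holds because $\overline{v}_1$ is constant on $\Gamma_a$. Suppose that the second fails. Then there is a sequence of parameters $(t,\delta,\mu_0)$ with $t,\delta\to0$, hence $\ell\to0$, and
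\begin{align}\label{Contra}
\|v_1-[v_1]\|_{L^1(\Gamma_a)}=o(\Psi).
\end{align}
We omit the sequence index and pass to subsequences without comment. We have $\bz=t\bz^k$ with $k=\pi/2$. Lemma \ref{LinLower} and (\ref{Error}) bound the left-hand side of (\ref{Contra}) from below by $(c-C\lambda)\Psi$. Thus, $\lambda\to\lambda_\infty>0$. Lemmas \ref{LinUpper} and \ref{LinLower} and (\ref{Bending}) give
\begin{align}\label{c0c1}
t\ell^{-n}u_0\to c_0\neq0,\qquad-kt\ell^{1-n}\omega_0\to c_1,\qquad c_1=0\ \text{ if }n\leq3.
\end{align}
The last claim holds because $\ell m_0/m_1\to0$ for $n\leq3$.

\emph{Step 1: The limit of the strain.} Let $\Pi:=\mathbb{T}\times(0,\infty)$ and $\Pi_Z:=\mathbb{T}\times(0,Z)$. We define $E$ and $\hat{\br}$ by (\ref{Rescale}) and extend $E$ by zero to $\Pi$. Taking weak limits of both parts in (\ref{Split}), we find
\begin{align}\label{ESpace}
E^\infty\in L^2(\Pi,(1+Y)^{1-n})+L^p(\Pi)
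\end{align}
with $E\rightharpoonup E^\infty$ in each $L^p(\Pi_Z)$. By (\ref{Korn}), the fields $\hat{\br}$ converge weakly in each $W^{1,p}(\Pi_Z)$ after subtracting constants. The limit has $D_{12}=D_{22}=0$. So its first component is $f_0(x)+Yf_1(x)$ with $f_0,f_1\in W^{1,p}(\mathbb{T})$. The traces converge weakly, and (\ref{Contra}) implies $f_0-[f_0]=-c_0\cos kx$. Hence,
\begin{align}\label{E11}
E^\infty_{11}=f_0'+Yf_1',\qquad f_0'=kc_0\sin kx.
\end{align}
We claim that $f_j'=0$ if $n\leq2j+2$. Otherwise, for $x$ in a set of positive measure, $|E^\infty_{11}(x,Y)|\geq c(x)Y^j$ for all large $Y$. The weighted $L^2$ part in (\ref{ESpace}) is then at least $c(x)Y^j/2$ outside a set of $Y$ of finite measure. This is impossible because $2j+1-n\geq-1$.

For $n\leq2$, the claim contradicts $c_0\neq0$. From now on, let $n>2$.

\emph{Step 2: The limit of the stress.} Let $P$ and $Q$ denote $\ell^{-n}D\ov$ and $\ell^{-n}D\bz$ at $(x,\ell Y)$. Lemma \ref{Uniform} and (\ref{zBound}) give
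\begin{align}\label{PQ}
cY^n\leq|P|\leq C(1+Y)^n,\qquad|Q|\leq C(1+Y)^{n-\alpha}.
\end{align}
By Helly's selection theorem, $P\to P^\infty$ pointwise. The diagonal of $P^\infty$ vanishes. Lemma \ref{LinUpper} and $tm_1/m_2\asymp\lambda\ell^nm_0\leq C\ell^2$ imply $t\ell^{-n}|g|\leq C\ell(1+Y)^{n-1}$. By (\ref{Duhamel}) and (\ref{c0c1}), it follows that
\begin{align*}
Q\to Q^\infty:=-k(c_0+c_1Y)\sin kx\;\mathrm{diag}(1,-1)\quad\text{uniformly on each }\Pi_Z.
\end{align*}
We define
\begin{align*}
\mathcal{T}(X):=S(P+Q+X,1-\lambda)-S(P,1-\lambda)-\partial_PS(P,1)Q,\qquad T:=\mathcal{T}(E),
\end{align*}
and extend $T$ by zero for $Y>1/\ell$. We define $\mathcal{T}^\infty$ in the same way from $P^\infty$, $Q^\infty$, and $\lambda_\infty$. The fields $T$ and $E$ are symmetric and trace-free. By homogeneity and $\delta=(1-\lambda)\ell^n$,
\begin{align*}
\ell\,T(x,y/\ell)=\Theta:=S(D\bv,\delta)-S(D\tv,\delta)+R,\qquad\mathcal{T}(0)=R/\ell.
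\end{align*}
In particular, $|\mathcal{T}(0)|\leq C(1+Y)^{1-2\alpha}$. With $\Theta_b:=\tau(S_\Gamma(v_1)-S_\Gamma(\tilde v_1))+R_b$, we have
\begin{align}\label{Balance}
(\Theta,D\bp)+\mu_0(\nabla\br,\nabla\bp)+(\Theta_b,\phi_1)_{\Gamma_b}=0\quad\text{for all }\bp\in V.
\end{align}
We claim that $T$ is bounded in
\begin{align}\label{TSpace}
L^2(\Pi,(1+Y)^{n-1})\cap L^{p'}(\Pi).
\end{align}
For $\mathcal{T}(0)$, this follows from (\ref{Alpha}). For $T-\mathcal{T}(0)$, Lemma \ref{Pointwise}(a) and (\ref{Error}) give the $L^{p'}$ bound. They also give the weighted bound for $Y\geq Y_0$, where $Y_0$ is fixed by (\ref{PQ}) such that $|P+Q|\geq c(1+Y)^n$ there. On $\Pi_{Y_0}$, the $L^{p'}$ bound suffices because $p'>2$. Thus, $T\rightharpoonup T^\infty$ in both spaces in (\ref{TSpace}).

As $\tilde v_1\geq1/2$ on $\Gamma_b$, the same argument gives $\|\Theta_b\|_{L^2}^2\leq C\ell^{n+2}$. Hence, (\ref{Balance}) and (\ref{Error}) imply
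\begin{align}\label{Almost}
|(\Theta,D\bp)|\leq C\ell^{(n+2)/2}\|\bp\|_{H^1(\Omega)}\quad\text{for all }\bp\in V_2.
\end{align}

\emph{Step 3: Equilibrium in the layer.} We use test functions $\bp=(\partial_y\psi,-\partial_x\psi)$. First, let $\psi=\ell^2b(x)\chi(y/\ell)$ with $b\in C^\infty(\mathbb{T})$ and $\chi\in C_c^\infty([0,\infty))$. Then $\|\bp\|_{H^1}=O(\ell^{1/2})$. Dividing (\ref{Almost}) by $\ell^2$ and passing to the limit gives $\int_\Pi T^\infty_{12}b\chi''=0$. Every function in $C_c^\infty((0,\infty))$ occurs as $\chi''$. So $T^\infty_{12}=0$.

Next, let $j\in\{0,1\}$ with $m:=n-2j-2>0$. We show that
\begin{align}\label{Constant}
\int_0^\infty Y^jT^\infty_{11}(x,Y)\,dY\quad\text{does not depend on }x.
\end{align}
Fix $k'\in\frac\pi2\mathbb{Z}\setminus\{0\}$ and a smooth cutoff $\chi$ that equals one near $y=0$ and zero near $y=1$. We test with the real and imaginary parts of $\psi=e^{ik'x}\chi(y)\sin k'y$ for $j=0$, and of $\psi=e^{ik'x}\chi(y)\cos k'y$ for $j=1$. Then $D_{12}\bp=0$ near the surface. Up to a nonzero constant factor,
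\begin{align*}
D\bp=e^{ik'x}y^j\,\mathrm{diag}(1,-1)+O(y^{j+2}).
\end{align*}
We use (\ref{Almost}), the Cauchy--Schwarz inequality, and $\int_\Omega\rho^{n-1}|\Theta|^2\leq C\ell^{n+2}$ to obtain
\begin{align*}
\left|\int_\Pi T_{11}Y^je^{ik'x}\right|^2\leq C(k')\left(\ell^m+\int_0^1(\ell/\rho)^m\rho^3\,dy\right)\to0.
\end{align*}
Since $m>0$, the function $Y^j$ lies in $L^2(\Pi,(1+Y)^{1-n})$. We can therefore pass to the weak limit, which proves (\ref{Constant}).

By (\ref{ESpace}) and (\ref{TSpace}), the product $T^\infty:E^\infty=2T^\infty_{11}(f_0'+Yf_1')$ is integrable. The functions $f_0'$ and $f_1'$ have mean zero, and $f_1'=0$ unless $n>4$. Hence, (\ref{Constant}) yields
\begin{align}\label{Orthogonal}
\int_\Pi T^\infty:E^\infty=0.
\end{align}

\emph{Step 4: The flow law in the layer.} Parts (a) and (c) of Lemma \ref{Pointwise} give the pointwise bounds
\begin{align*}
\Theta_br_1\geq-CR_b^2,\qquad T:E\geq-C(1+Y)^{n-1}|\mathcal{T}(0)|^2\geq-C(1+Y)^{n+1-4\alpha}.
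\end{align*}
Testing (\ref{Balance}) with $\br$, the first bound shows $\int_\Pi T:E\leq Ct^4\ell^{-n-2}$, and the right-hand side tends to zero by (\ref{Alpha}). The second bound then shows $\limsup\int_{\Pi_Z}T:E\leq CZ^{n+2-4\alpha}$. Dominated convergence gives $\mathcal{T}(E^\infty)\to\mathcal{T}^\infty(E^\infty)$ in $L^{p'}(\Pi_Z)$. Therefore,
\begin{align*}
J(Z):=\limsup\int_{\Pi_Z}(\mathcal{T}(E)-\mathcal{T}(E^\infty)):(E-E^\infty)\leq CZ^{n+2-4\alpha}-\int_{\Pi_Z}T^\infty:E^\infty.
\end{align*}
The function $J$ is nonnegative and nondecreasing. The right-hand side tends to zero as $Z\to\infty$, by (\ref{Orthogonal}). So $J=0$. Lemma \ref{Pointwise}(a) implies
\begin{align*}
\int_{\Pi_Z}(1+|E|+|E^\infty|)^{p-2}|E-E^\infty|^2\to0.
\end{align*}
By H\"older's inequality, $E\to E^\infty$ strongly in $L^p(\Pi_Z)$. Hence, $T^\infty=\mathcal{T}^\infty(E^\infty)$. In particular,
\begin{align}\label{Law}
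T^\infty_{11}=\Sigma-\eta_\infty Q^\infty_{11},\qquad\Sigma:=S(P^\infty+Q^\infty+E^\infty,1-\lambda_\infty)_{11},
\end{align}
with $\eta_\infty:=(|P^\infty|^2+1)^{(p-2)/2}\asymp(1+Y)^{1-n}$.

\emph{Step 5: The contradiction.} By (\ref{E11}), we have $Q^\infty_{11}+E^\infty_{11}=Y\kappa(x)$, where $\kappa:=f_1'-kc_1\sin kx$ has mean zero. Thus, $\Sigma(x,Y)$ has the same sign as $\kappa(x)$, and it vanishes exactly where $\kappa$ does. We claim that $\kappa=0$.

For $n\leq3$, this holds because $f_1'=0$ and $c_1=0$. For $n>3$, we multiply (\ref{Resultant}) by $t\ell^{-2}$ and substitute $y=\ell Y$. The right-hand side is $O(\ell^{n-3})$, $O(\ell L^{3/2})$, or $O(\ell^{(6-n)/2})$ for $n<4$, $n=4$, or $n>4$. So it tends to zero. The integrand on the left converges to $2\eta_\infty(c_0+c_1Y)$ and is dominated by $C(1+Y)^{2-n}$. Hence, $\int_0^\infty\eta_\infty Q^\infty_{11}\,dY=0$. By (\ref{Law}) and (\ref{Constant}), the integral $\int_0^\infty\Sigma\,dY$ is independent of $x$. It has the sign of $\kappa(x)$, and $\kappa$ has mean zero. This proves the claim.

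Consequently, $\Sigma=0$ and $E^\infty_{11}=-Q^\infty_{11}$. Equations (\ref{Orthogonal}) and (\ref{Law}) now give $\int_\Pi\eta_\infty(Q^\infty_{11})^2=0$. This contradicts $c_0\neq0$.
\end{proof}

For $7/6<p\leq3/2$, let $\gamma\in[1,2)$ be the power of $t$ in $\Phi(t)$, ignoring logarithms. For example, $\gamma=3/2$ for $p=4/3$ and $\gamma=4/3$ for $p=5/4$.

\begin{corollary}\label{Limits}
Assume (\ref{Setting}) and $p\leq3/2$. Set $d(t):=\|v_1-\overline{v}_1\|_{L^q(\Gamma_a)}$.
\begin{enumerate}[(a)]
\item Let $\delta=0$, $h=\cos(\pi x/2)$, and $\vartheta>\gamma$. There is no $\bw\in V_p$ with $\mathcal{S}(1,1+th)=\ov+t\bw+O(t^\vartheta)$ in $V_p$ as $t\downarrow0$. For $p=4/3$, this also holds for $\vartheta=3/2$. In particular, $t\mapsto\mathcal{S}(1,1+th)$ is not twice differentiable at $t=0$.
\item Let $\delta=0$. For every $h$, the stability estimate $t=O(d(t)^\vartheta)$ as $t\downarrow0$ fails for $\vartheta=1$ and for all $\vartheta>1/\gamma$. For $h=\cos(\pi x/2)$, it holds for all $\vartheta\in(0,1/\gamma)$.
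\item Let $\delta>0$. If $t\leq C_\delta\,d(t)$ for some $h$ and all small $t$, then $C_\delta\geq c/\theta(\delta^{p-1})$. For $h=\cos(\pi x/2)$, the estimate holds for small $t$ with $C_\delta=C/\theta(\delta^{p-1})$.
\end{enumerate}
\end{corollary}
\begin{proof}
In this range, $\Phi(t)=o(t)$. Parts (b) and (c) follow directly from Theorems \ref{Upper} and \ref{Lower}. If the expansion in (a) holds, Theorem \ref{Upper} and the trace theorem force $w_1=0$ on $\Gamma_a$. Then $d(t)=O(t^\vartheta)$, which contradicts Theorem \ref{Lower}.
\end{proof}

An injective $C^1$ measurement map with injective derivative is Lipschitz stable on compact convex sets of finite dimension, see \cite{Bourgeois}. Part (b) shows that, for the unregularized slab with tangential data, even a one-dimensional parameter set does not give this stability. By part (c), the best local Lipschitz constant for $p=4/3$ and $h=\cos(\pi x/2)$ has order $\delta^{-1/3}/|\log\delta|$.

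\begin{remark}
Theorems \ref{Upper} and \ref{Lower} and Corollary \ref{Limits} also hold for $N=3$ if $h$ depends only on $x_1$.
\end{remark}
\begin{proof}
Averaging the test functions over $x_2$ shows that the plane solution solves (\ref{State}) for $N=3$. It is the only solution, and the exponent $q$ is smaller for $N=3$.
\end{proof}

\section{Conclusion}
For plane flow on a periodic slab with constant rheology and $7/6<p<2$, we found the exact order of the largest tangential surface response to small mean-free changes of a uniform friction coefficient. For $7/6<p\leq3/2$ and $\delta=0$, it limits both the smoothness of the coefficient-to-state operator and the stability of the identification. A small artificial diffusion does not change the rates. The parameter $\delta$ does, and it determines the size of the linearized response.

The example relies on a reference flow whose strain vanishes along the surface, and the stability statements concern tangential data only. It remains open what the sharp rates are for variable rheology, for fully three-dimensional perturbations, and for $p\leq7/6$. For $p<3/2$, Theorem \ref{Blind} gives an upper bound in all these cases.

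\end{document}
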